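# Dimension-Free Feasibility of Magnitude-Constrained False Data Injection Attacks in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang model the detectable part of a false data injection attack as a vector in the residual space of a linear regression whose nonzero entries have magnitudes in $[\rho_L,\rho_U]$. We ask how large $\rho_U/\rho_L$ must be for the subspace and magnitude constraints to be compatible on a given set of meters. The answer is controlled by the largest leverage $\lambda$. For every $\lambda<1$, a ratio depending only on $\lambda$ suffices, whatever the number $M$ of meters. When $\lambda$ is bounded away from one, the worst-case ratio is $1+\Theta(\lambda)$. A deterministic algorithm attains the ratio $O((1-\lambda)^{-3/2}\log M)$, and the exponent $3/2$ is optimal. The bounds come from a plank theorem with control of the maximum norm. As a consequence, we obtain the false alarm period and detection delay of the generalized CUSUM test for small $\rho_L$ and large $\rho_U$, with an asymptotic relative error that is uniform in the size of the system.

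## I. Introduction

A monitor that does not know the state of a linear system sees only the component of an attack that is orthogonal to the column space of the measurement matrix [2]. Zhang and Wang [1] assume that each nonzero entry of this component has magnitude between a level of concern $\rho_L$ and a power limit $\rho_U$. Their generalized CUSUM (GCUSUM) test maximizes the likelihood over all such vectors. Their relaxed test (RGCUSUM) drops the subspace constraint and maximizes one coordinate at a time.

The two constraints can conflict. The residual space may force some entries of every nonzero vector to be far smaller than others. The GCUSUM then maximizes over the zero vector alone, while the RGCUSUM maximizes over attacks that cannot occur. We ask when this happens. How wide must $[\rho_L,\rho_U]$ be before a given set of meters can be attacked, and how far is a residual from an attack that the model permits?

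### A. Summary of Results and Main Contributions

Let $\varrho(H)$ be the least value of $\rho_U/\rho_L$ for which all $M$ meters can be attacked at once. Other sets of meters are covered by passing to a submatrix of $H$. If some meter has leverage one, then $\varrho(H)=\infty$. If all leverages are at most $\lambda<1$, we prove

$$
\varrho(H)\le
\begin{cases}
\dfrac{1+18\pi\lambda}{1-18\pi\lambda}, & \text{if } 18\pi\lambda<1 \quad\text{(Theorem 1)},\\[2mm]
e^{C/(1-\lambda)}, & \text{always} \quad\text{(Theorem 2)},\\[1mm]
800\,(1-\lambda)^{-3/2}\ln(2M), & \text{always} \quad\text{(Theorem 3)},
\end{cases}
$$

where $C$ is an absolute constant. Theorem 5 gives matrices with $\varrho(H)\ge1+\lambda$ and, for $\lambda\ge1/2$, matrices with $\varrho(H)\ge(1-\lambda)^{-3/2}/18$. Thus the first bound has the right order, and the third is tight up to its logarithm.

Theorems 2 and 3 are rounding theorems. They move any vector, within the residual space and by a bounded amount in each coordinate, until no entry is small. Theorem 4 uses this to analyze the GCUSUM, for which [1] saw no route to an analysis.

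### B. Related Work

Generalized CUSUM tests with a lower bound on the attack magnitude also appear in [3]. We know of no study of the feasibility question in the detection literature.

Lower bounds on all coordinates are the subject of plank theorems. Bang's lemma [4], [5] gives signs $\epsilon$ with $|(P\epsilon)_m|\ge P_{mm}$ for an orthogonal projector $P$, and hence $\varrho(H)\le\sqrt M/(1-\lambda)$. Nazarov [6] combines Bang's method with a uniform bound, but his upper and lower bounds concern different representations of a function. We need both bounds on the same coordinates.

Upper bounds on all coordinates are the subject of discrepancy theory. Guo, Fang and Lu [7] recently proved the Komlós conjecture, building on [9], and Karingula and Lovett [8] gave an elementary proof. Applied to the columns of $I-P$, the theorem of [7] gives a sign vector within $\sqrt{18\pi\lambda}$ of the residual space in the maximum norm. This yields $\varrho(H)\le1+O(\sqrt\lambda)$ for small $\lambda$, and nothing for $\lambda\ge1/(18\pi)$. Reis's balancing theorem for zonotopes [10] gives the distance $O(\lambda\sqrt N)$, where $N$ is the rank of $H$. Theorem 1 gives the optimal order $O(\lambda)$, and Theorem 2 covers every $\lambda<1$.

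For a network with unit susceptances and one flow meter on each line, the residual space is the space of circulations, and $\varrho(H)+1$ is the circular flow number. Theorems 2 and 1 are then counterparts, for arbitrary real subspaces, of the flow theorems of Jaeger [11] and Seymour [12] and of Thomassen's weak circular flow theorem [13]. For graphs those theorems are stronger, but their proofs rely on integrality.

Our proofs borrow several devices:

- Lemma 1 is due to [8].
- Determinantal reweighting of a Bernoulli sample appears in [14].
- Partitioning by local optimality is the paving argument of [15].
- Treating classes of coordinates at separate scales follows the spirit of [11].
- Using discrepancy to lift small values recalls the construction of flat Littlewood polynomials [16].
- Exponential potentials for choosing signs go back to [17].

Section II states the problem. Section III constructs feasible attacks, and Section IV analyzes the GCUSUM. Section V gives the lower bounds, and Section VI concludes.

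## II. Problem Statement and Background

### A. Problem Statement

The observations are
$$
x^{(t)}=H\theta^{(t)}+a^{(t)}+n^{(t)}\in\mathbb R^M ,
$$
where $H$ has rank $N\ge1$, the states $\theta^{(t)}$ are unknown, and the noise vectors are independent with law $\mathcal N(0,\sigma^2I)$. Let $V$ be the orthogonal complement of the column space of $H$. Let $P$ be the orthogonal projector onto $V$, with columns $p_1,\dots,p_M$. The residual is
$$
\tilde x^{(t)}=Px^{(t)}=\mu^{(t)}+Pn^{(t)},\qquad \mu^{(t)}=Pa^{(t)}.
$$
The relaxed attack set and the feasible attack set are
$$
\mathcal B=\big\{u\in\mathbb R^M:\ u_m=0\text{ or }\rho_L\le|u_m|\le\rho_U\text{ for each }m\big\},\qquad \mathcal S=\mathcal B\cap V .
$$
We allow the empty set of attacked meters, as [1] does in deriving the RGCUSUM. Completing the square in the likelihood ratios of [1] gives the increments of the GCUSUM and the RGCUSUM:
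$$
v(\tilde x)=\frac{\|\tilde x\|_2^2-\operatorname{dist}(\tilde x,\mathcal S)^2}{2\sigma^2},\qquad
\tilde v(\tilde x)=\frac{\|\tilde x\|_2^2-\operatorname{dist}(\tilde x,\mathcal B)^2}{2\sigma^2}. \tag{1}
$$
Here $\operatorname{dist}$ is Euclidean distance, and $0\le v\le\tilde v$. The stopping times $T_G$ and $T_R$ are the first times at which the respective partial sums reach a threshold $h$.

Define
$$
\varrho(H)=\inf\Big\{\frac{\max_m|\mu_m|}{\min_m|\mu_m|}:\ \mu\in V,\ \mu_m\ne0\text{ for all }m\Big\}.
$$
A finite infimum is attained, by compactness. A vector supported on $\mathcal A$ lies in $V$ exactly when its restriction is orthogonal to the columns of the row submatrix $H_{\mathcal A}$. Hence a nonempty set $\mathcal A$ is the support of a feasible attack if and only if $\rho_U/\rho_L\ge\varrho(H_{\mathcal A})$.

The *leverage* of meter $m$ is $1-P_{mm}=1-\|p_m\|_2^2$. If it equals one, every vector of $V$ vanishes at $m$. From now on, $\lambda\in(0,1)$ is an upper bound on all leverages, and
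$$
k=\frac1{1-\lambda}.
$$

### B. Vector Balancing

We use the following result as stated.

**Komlós theorem** ([7, Theorem 1.1]). *Let $K=3\sqrt{2\pi}$. Any vectors $b_1,\dots,b_n\in\mathbb R^d$ with $\|b_i\|_2\le1$ admit signs $\epsilon_i\in\{\pm1\}$ with $\|\sum_i\epsilon_ib_i\|_\infty\le K$.*

For a probability measure $\nu$, let $\Delta(\nu,u)$ be the total variation distance between $\nu$ and its translate by $u$. The next lemma is [8, Lemma 1.4], which is stated there for finitely supported measures. We repeat the argument in the generality we need.

**Lemma 1.** *Let $\nu$ be a probability measure on a compact convex set $\mathcal C\subset\mathbb R^d$, with mean $\bar\nu$. If $\Delta(\nu,6u_i)\le1/3$ for $i=1,\dots,n$, then $\bar\nu+\sum_i\epsilon_iu_i\in\mathcal C$ for some signs $\epsilon_i$.*

*Proof.* We induct on $n$, in all dimensions at once. The case $n=0$ is clear.

Let $\nu_\pm$ be the translates of $\nu$ by $\pm3u_n$. Define $\nu'$ on $\mathbb R^{d+1}$ by placing the measure $\frac12\max(\nu_+,\nu_-)$ at height $0$ and the measure $\frac12\min(\nu_+,\nu_-)$ at height $1$. It is a probability measure with mean $(\bar\nu,\beta)$, where
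$$
\beta=\tfrac12\big(1-\Delta(\nu,6u_n)\big)\ge\tfrac13 .
$$
Sorting two pairs of numbers does not increase the $\ell_1$ distance between the pairs. Applied to densities, this gives $\Delta(\nu',(u,0))\le\Delta(\nu,u)$ for every $u$.

Let $\mathcal C'$ consist of the points $(z,s)$, $s\ge0$, for which there exist $\alpha,\alpha'\in[-3,3]$ with
$$
\alpha'-\alpha\ge6s,\qquad z+\alpha u_n\in\mathcal C,\qquad z+\alpha'u_n\in\mathcal C .
$$
This set is compact and convex, and it carries $\nu'$. By induction, $(z,\beta)\in\mathcal C'$ for some $z=\bar\nu+\sum_{i<n}\epsilon_iu_i$. The corresponding interval $[\alpha,\alpha']\subset[-3,3]$ has length at least two, so it contains $1$ or $-1$. Take this value as $\epsilon_n$. ∎

We also use the density $f(y)=\prod_j\cos^2(\pi y_j/2)$ on the cube $[-1,1]^d$, as in [7], [9]. Its coordinate scores $-\pi\tan(\pi y_j/2)$ are independent and centered, with variance $\pi^2$. By the Cauchy–Schwarz inequality,
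$$
\Delta(f,b)\le\tfrac12\|b\cdot\nabla f\|_{L^1}\le\tfrac\pi2\|b\|_2 . \tag{2}
$$

## III. Construction of Feasible Attacks

### A. Small Leverage

Let $q_1,\dots,q_M\in\mathbb R^N$ be the rows of a matrix whose columns are an orthonormal basis of the column space of $H$. Then
$$
\sum_mq_mq_m^T=I,\qquad \|q_m\|_2^2\le\lambda,\qquad V=\Big\{\mu:\ \sum_m\mu_mq_m=0\Big\}.
$$
We will choose a sign vector and then correct it so that it lies in $V$. The correction will be an average of bounded corrections, each supported on a small random set of meters. The next lemma supplies that set.

**Lemma 2.** *There is a random set $J\subset\{1,\dots,M\}$ such that $A_J=\sum_{j\in J}q_jq_j^T$ is always invertible and, for every $m$,*
$$
\mathbb P(m\in J)\le2\lambda,\qquad \mathbb E\big[q_m^TA_J^{-1}q_m\big]\le1 .
$$

*Proof.* Let $J_0$ contain each index independently with probability $\lambda$. The determinant is affine along rank-one directions, so the expected determinant of a sum of independently included rank-one terms is the determinant of the expected sum. In particular $\mathbb E\det A_{J_0}=\lambda^N$.

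Give $J$ the law of $J_0$ reweighted by $\lambda^{-N}\det A_{J_0}$. Conditioning on $m\in J_0$ gives
$$
\mathbb P(m\in J)=\lambda^{1-N}\det\big(\lambda I+(1-\lambda)q_mq_m^T\big)=\lambda+(1-\lambda)\|q_m\|_2^2\le2\lambda .
$$
For positive semidefinite $A$, the difference $\det(A+qq^T)-\det A$ is nonnegative. It equals $(\det A)\,q^TA^{-1}q$ when $A$ is invertible. Therefore
$$
\mathbb E\big[q_m^TA_J^{-1}q_m\big]\le\lambda^{-N}\big(\det(\lambda I+q_mq_m^T)-\lambda^N\big)=\|q_m\|_2^2/\lambda\le1. \qquad ∎
$$

**Theorem 1.** *There are $\mu\in V$ and $\epsilon\in\{\pm1\}^M$ with $\|\mu-\epsilon\|_\infty\le18\pi\lambda$. In particular, if $18\pi\lambda<1$, then*
$$
\varrho(H)\le\frac{1+18\pi\lambda}{1-18\pi\lambda}.
$$

*Proof.* Draw $J$ as in Lemma 2. Given $J$, draw $(Y_j)_{j\in J}$ from the density $f$, and put $Y_j=0$ for $j\notin J$. Let $\nu$ be the law of
$$
\Big(\sum_jY_jq_j,\ \mathbf 1_J\Big)\in\mathbb R^N\times\mathbb R^M .
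$$
Its mean is $(0,(\mathbb P(j\in J))_j)$. It is carried by the compact convex set
$$
\mathcal C=\Big\{\Big(\sum_jy_jq_j,\ s\Big):\ |y_j|\le s_j\le1\text{ for all }j\Big\}.
$$

Fix $J$ and $\tau>0$. Translating $Y$ by $b=(\tau\,q_j^TA_J^{-1}q_m)_{j\in J}$ translates $\sum_jY_jq_j$ by $\tau q_m$, and $\|b\|_2^2=\tau^2q_m^TA_J^{-1}q_m$. Total variation distance is convex under mixtures and does not increase under maps. Hence (2) and Lemma 2 give
$$
\Delta\big(\nu,(\tau q_m,0)\big)\le\frac{\pi\tau}2\,\mathbb E\sqrt{q_m^TA_J^{-1}q_m}\le\frac{\pi\tau}2 .
$$
Thus Lemma 1 applies to the vectors $u_m=(q_m/(9\pi),0)$. These vectors leave the last $M$ coordinates of the mean unchanged. We obtain signs $\epsilon$ and a vector $y$ with
$$
\frac1{9\pi}\sum_m\epsilon_mq_m=\sum_jy_jq_j,\qquad |y_j|\le\mathbb P(j\in J)\le2\lambda .
$$
Take $\mu=\epsilon-9\pi y$. ∎

### B. Arbitrary Leverage

For larger $\lambda$, the correction in Theorem 1 can cancel a sign. We instead push small coordinates away from zero, one group at a time.

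Let $G_{jm}=P_{jm}/(\|p_j\|_2\|p_m\|_2)$ be the correlation matrix of the residual, with columns $G_m$. It is symmetric, and since $P^2=P$,
$$
G_{mm}=1,\qquad |G_{jm}|\le1,\qquad \sum_jG_{jm}^2\le k . \tag{3}
$$
Given $y\in\mathbb R^M$, $\rho>0$ and $\xi\in\mathbb R^M$, put
$$
c_m=\frac{y_m}{\rho\sqrt k\,\|p_m\|_2},\qquad z=G\xi,\qquad w=\rho\sqrt k\sum_m\frac{\xi_m\,p_m}{\|p_m\|_2}\in V. \tag{4}
$$
Then $w_j=\rho\sqrt k\,\|p_j\|_2z_j$. Since $1/\sqrt k\le\|p_j\|_2\le1$, we have
$$
\begin{gathered}
|y_j+w_j|\ge\rho\,|c_j+z_j|,\qquad |y_j|\le\rho\sqrt k\,|c_j|,\\
\|w\|_\infty\le\rho\sqrt k\,\|z\|_\infty,\qquad \|w\|_2\le\rho k\,\|\xi\|_2 .
\end{gathered} \tag{5}
$$
It therefore suffices to find a bounded $z=G\xi$ with $|c_j+z_j|\ge1$ for all $j$.

**Theorem 2.** *Let $r=\lceil107K^2k\rceil$ and $D=k\,8^r$. For every $y\in\mathbb R^M$ and $\rho>0$ there is $w\in V$ such that*
$$
\min_m|y_m+w_m|\ge\rho,\qquad \|w\|_\infty\le D\rho,\qquad \|w\|_2^2\le D^2\rho^2\,\#\{m:|y_m|\le D\rho\}.
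$$
*In particular, $\varrho(H)\le D\le e^{C/(1-\lambda)}$ for an absolute constant $C$.*

*Proof.* Choose labels $\ell_1,\dots,\ell_M\in\{1,\dots,r\}$ that minimize
$$
\sum_m\sum_{j\ne m}G_{jm}^2\,4^{-|\ell_j-\ell_m|}.
$$
No change of a single label lowers this sum. Average over the $r$ possible labels of $m$, and use the symmetry of $G$, (3), and $\sum_{n\in\mathbb Z}4^{-|n|}=5/3$. This gives, for every $m$,
$$
\sum_{j\ne m}G_{jm}^2\,4^{-|\ell_j-\ell_m|}\le\frac{5k}{3r}\le\frac1{64K^2}.
$$
Define $b_m\in\mathbb R^M$ by $b_m(m)=0$ and $b_m(j)=2^{-|\ell_j-\ell_m|}G_{jm}$ for $j\ne m$. Then $\|b_m\|_2\le1/(8K)$.

Put $L_i=2\cdot4^{r-i}$ and start from $z=0$. At stage $i=1,\dots,r$, let
$$
E_i=\{m:\ \ell_m=i,\ |c_m+z_m|<L_i\}.
$$
By the Komlós theorem, choose signs with $\|\sum_{m\in E_i}\epsilon_mb_m\|_\infty\le1/8$. Add $2L_i\sum_{m\in E_i}\epsilon_mG_m$ to $z$. Coordinate $j$ changes by a *direct term*, equal to $2L_i\epsilon_j$ if $j\in E_i$ and zero otherwise, and by a *cross term* of magnitude at most
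$$
\tfrac14\,2^{|\ell_j-i|}L_i . \tag{6}
$$

Suppose $\ell_j=i$. After the direct term of stage $i$ is added, $|c_j+z_j|\ge L_i$, whichever sign was chosen. No later direct term affects $j$. By (6), the cross terms of stages $i,i+1,\dots,r$ total at most
$$
\frac14\sum_{n\ge0}2^n4^{-n}L_i=\frac{L_i}2 .
$$
So at the end $|c_j+z_j|\ge L_i/2\ge1$.

Each coordinate receives at most one direct term, of magnitude at most $4^r$. Its cross terms total at most $2^{r-2}\sum_iL_i\le8^r/6$. Hence $\|z\|_\infty\le8^r/2$ at every stage, and every $m\in E_i$ satisfies $|c_m|\le L_1+8^r/2\le8^r$. The final vector is thus $z=G\xi$, where $\|\xi\|_\infty\le4^r$ and $\xi$ is supported on $\{m:|c_m|\le8^r\}$.

The three assertions now follow from (5). The bound on $\varrho(H)$ is the case $y=0$. ∎

*Remark.* Theorem 2 applies to any subspace. For an orthogonal matrix $U$, the projector onto $\{(y,Uy)\}$ has constant diagonal $1/2$. Hence there is a real vector $y$ such that every entry of $y$ and of $Uy$ has magnitude between $1$ and an absolute constant. Over the complex numbers these magnitudes can all be made equal [18]. Over the reals they cannot, as a rotation by $\pi/4$ shows.

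### C. A Polynomial Bound and an Algorithm

The separation of scales makes Theorem 2 exponential in $k$. We now use a single scale and allow a coordinate to be pushed many times.

Pushing a small coordinate $i$ with a random sign increases the expected value of $|c_i+z_i|$. It does not decrease the expected magnitude of any other coordinate. The potential below uses this gain to pay for the disturbance to the coordinates correlated with $i$.

Define matrices with nonnegative entries by
$$
\Gamma_{jm}=\frac{G_{jm}^2+k/M}{4k},\qquad W=\sum_{n\ge0}\Gamma^n=(I-\Gamma)^{-1}.
$$
By (3), the row sums of $\Gamma$ are at most $1/2$. Since $W\Gamma=W-I$, we obtain
$$
\sum_mW_{jm}\le2,\qquad W_{jj}\ge1,\qquad W_{ji}\ge\frac1{4M},\qquad \sum_mW_{jm}G_{mi}^2\le4k\,W_{ji}. \tag{7}
$$
For $s\in\{\pm1\}$ and $\eta=1/(400k)$, put
$$
Y_{j,s}(z)=sz_j-\frac14\sum_mW_{jm}\big(|c_m+z_m|-|c_m|\big),\qquad
\Psi(z)=\sum_{j,s}e^{\eta Y_{j,s}(z)} .
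$$

**Algorithm 1** (Rounding within the residual space)

1. **Input:** $H$, $y$, $\rho$. Compute $G$, $c$ and $W$.
2. Set $\xi\leftarrow0$ and $z\leftarrow0$.
3. **While** some $i$ has $|c_i+z_i|<1$:
   - choose $\epsilon\in\{\pm1\}$ to minimize $\Psi(z+2\epsilon G_i)$;
   - set $z\leftarrow z+2\epsilon G_i$ and $\xi_i\leftarrow\xi_i+2\epsilon$.
4. **Output:** the vector $w$ in (4).

**Theorem 3.** *Algorithm 1 stops after $O(kM\log(2M))$ iterations. Its output $w\in V$ satisfies*
$$
\min_m|y_m+w_m|\ge\rho,\qquad \|w\|_\infty\le800\,k^{3/2}\rho\ln(2M).
$$
*In particular, $\varrho(H)\le800(1-\lambda)^{-3/2}\ln(2M)$.*

*Proof.* Suppose $|c_i+z_i|<1$, and let $\epsilon$ be a uniform random sign. Fix $(j,s)$ and put
$$
X=Y_{j,s}(z+2\epsilon G_i)-Y_{j,s}(z).
$$
By convexity, the move does not decrease the mean of any $|c_m+z_m|$. For $m=i$ the new mean is $2$, an increase of more than one. Hence
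$$
\mathbb EX\le-\tfrac14W_{ji}.
$$
Since $W_{jj}\ge1$,
$$
|X|\le2|G_{ji}|+\frac12\sum_mW_{jm}|G_{mi}|\le\frac52\sum_mW_{jm}|G_{mi}|\le5 .
$$
The Cauchy–Schwarz inequality and (7) then give $X^2\le50kW_{ji}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$
\mathbb Ee^{\eta X}\le1-\frac\eta4W_{ji}+50k\eta^2W_{ji}=1-\frac\eta8W_{ji}\le1-\frac\eta{32M}.
$$
Summing over $(j,s)$ shows that the better sign multiplies $\Psi$ by at most $1-\eta/(32M)$.

By (7), $\max_{j,s}Y_{j,s}(z)\ge\|z\|_\infty/2$. So throughout the algorithm,
$$
1\le e^{\eta\|z\|_\infty/2}\le\Psi(z)\le\Psi(0)=2M .
$$
There are therefore at most $32M\eta^{-1}\ln(2M)$ iterations, and $\|z\|_\infty\le800k\ln(2M)$. Apply (5). ∎

Each iteration takes $O(M^2)$ real arithmetic operations and $O(M)$ exponentials. This proof does not use the Komlós theorem.

## IV. Performance Analysis of the Generalized CUSUM Test

We now show that the feasible set $\mathcal S$ is dense enough for the two increments in (1) to have nearly the same mean. With $D$ as in Theorem 2, put
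$$
F(\mu)=\frac12\Big(M-N+\frac{\|\mu\|_2^2}{\sigma^2}\Big),\qquad
\kappa=4k^{3/2}D^3\Big(\frac{\rho_L}\sigma\Big)^3-8k\ln\Big(1-e^{-\rho_U^2/(32\sigma^2)}\Big).
$$
The number $\kappa$ depends on $H$ only through $\lambda$. It tends to zero as $\rho_L/\sigma\to0$ and $\rho_U/\sigma\to\infty$.

**Lemma 3.** *Suppose $\rho_U\ge4D\rho_L$. Let $\tilde x=\mu+Pn$, where $n\sim\mathcal N(0,\sigma^2I)$, $\mu\in V$ and $\|\mu\|_\infty\le\rho_U/2$. Then*
$$
(1-\kappa)F(\mu)\le\mathbb Ev(\tilde x)\le\mathbb E\tilde v(\tilde x)\le F(\mu).
$$

*Proof.* We have $\mathbb E\|\tilde x\|_2^2=2\sigma^2F(\mu)$. By (1), it suffices to bound $\mathbb E\operatorname{dist}(\tilde x,\mathcal S)^2$.

Let $g=Pn$ and $\mathcal K=\{u\in V:\|u\|_\infty\le\rho_U/4\}$. Let $g'$ be the point of $\mathcal K$ nearest to $g$, and put $e=\|g-g'\|_2$ and $y=\mu+g'$. Apply Theorem 2 to $y$ with $\rho=\rho_L$. The resulting vector $y+w$ lies in $\mathcal S$, because
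$$
\|y+w\|_\infty\le\tfrac34\rho_U+D\rho_L\le\rho_U .
$$
If $|y_m|\le D\rho_L$, then either $|\tilde x_m|\le2D\rho_L$ or $|\tilde x_m-y_m|>D\rho_L$. Let $Q=\#\{m:|\tilde x_m|\le2D\rho_L\}$. Then $\|w\|_2^2\le D^2\rho_L^2Q+e^2$, and so
$$
\operatorname{dist}(\tilde x,\mathcal S)^2\le2e^2+2\|w\|_2^2\le4e^2+2D^2\rho_L^2Q . \tag{8}
$$

Each $\tilde x_m$ is Gaussian with variance at least $\sigma^2/k$. Bounding its density gives
$$
\mathbb EQ\le2MD\sqrt k\,\rho_L/\sigma .
$$
Šidák's inequality [19] states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Thus
$$
\mathbb P(g\in\mathcal K)\ge\big(1-e^{-\rho_U^2/(32\sigma^2)}\big)^M .
$$
Talagrand's inequality [20] bounds the squared quadratic transport distance from the law of $g$ to any other law on $V$ by $2\sigma^2$ times the relative entropy of that law with respect to the law of $g$. Applying it to $g$ conditioned on $\mathcal K$ gives
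$$
\mathbb Ee^2\le-2\sigma^2\ln\mathbb P(g\in\mathcal K).
$$

Substituting these bounds into (8),
$$
\frac{\mathbb E\operatorname{dist}(\tilde x,\mathcal S)^2}{2\sigma^2}\le\frac{\kappa M}{2k}\le\kappa F(\mu),
$$
where the last step uses $M-N=\operatorname{tr}P\ge M/k$. ∎

**Theorem 4.** *Suppose $\rho_U\ge4D\rho_L$ and $\kappa<1$. Let $\mu^{(1)},\mu^{(2)},\ldots\in V$ be a deterministic sequence with $\|\mu^{(t)}\|_\infty\le\rho_U/2$ and with a common Euclidean norm, possibly zero. Write $F=F(\mu^{(t)})$. Then, as $h\to\infty$,*
$$
\frac hF\le\mathbb ET_R\le\mathbb ET_G\le\frac h{(1-\kappa)F}+O(\sqrt h).
$$
*The first two inequalities hold for every $h>0$.*

*Proof.* The middle inequality follows from $v\le\tilde v$. Write $v_t$ and $\tilde v_t$ for the increments at time $t$. They are nonnegative and independent of the past.

Let $T=\min(T_G,n)$ and $m_2=\sup_t\mathbb Ev_t^2$, which is finite by (1). The event $\{T\ge t\}$ is determined before time $t$. Hence Lemma 3 gives
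$$
(1-\kappa)F\,\mathbb ET\le\mathbb E\sum_{t\le T}v_t\le h+\Big(\mathbb E\sum_{t\le T}v_t^2\Big)^{1/2}\le h+\sqrt{m_2\,\mathbb ET}.
$$
Solve this quadratic inequality and let $n\to\infty$ to obtain the upper bound. In particular, $T_R$ is finite almost surely, and
$$
h\le\mathbb E\sum_{t\le T_R}\tilde v_t\le F\,\mathbb ET_R. \qquad ∎
$$

The zero sequence gives the false alarm period. The threshold $h=\gamma(M-N)/2$ guarantees a period of at least $\gamma$ for both tests, and asymptotically it is at most a factor $1/(1-\kappa)$ larger than necessary.

A nonzero sequence gives the worst-case delay for that attack, since observations before the attack can only raise the statistic. Thus, in this regime, the relaxation changes neither performance measure by more than an asymptotic factor $1/(1-\kappa)$, however large the system is.

## V. Extremal Measurement Matrices

Two explicit families show that Theorems 1 and 3 cannot be improved in order, apart from the logarithm in the latter.

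**Theorem 5.**

1. *For every $\lambda\in(0,1)$, there is a matrix $H$ with all leverages at most $\lambda$ and $\varrho(H)\ge1+\lambda$.*
2. *For every $\lambda\in[1/2,1)$, there is such a matrix with $M\le2+(1-\lambda)^{-1}$ for which $\mathcal S=\{0\}$ whenever $\rho_U/\rho_L<(1-\lambda)^{-3/2}/18$. In particular, $\varrho(H)\ge(1-\lambda)^{-3/2}/18$.*

*Proof.* For the first part, let $M$ be the least odd integer with $M\ge1/\lambda$, and let $H$ be a column of ones. All leverages equal $1/M$. A vector of $V$ with no zero entry sums to zero and has at least $(M+1)/2$ entries of one sign. Since $M<1/\lambda+2$,
$$
\varrho(H)\ge\frac{M+1}{M-1}\ge1+\frac{2\lambda}{1+\lambda}\ge1+\lambda .
$$

For the second part, put $n=\lfloor k\rfloor\ge2$ and $M=n+2$. Define vectors in $\mathbb R^2$ by
$$
d_m=\frac1{\sqrt n}\Big(\cos\frac{\pi m}n,\ \sin\frac{\pi m}n\Big)\quad(1\le m\le n),\qquad
d_{n+1}=\frac{(1,0)}{\sqrt2},\qquad d_{n+2}=\frac{(0,1)}{\sqrt2}.
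$$
They satisfy $\sum_md_md_m^T=I$. Choose $H$ so that $V=\{(d_m^Ty)_m:y\in\mathbb R^2\}$. Then $P_{mm}=\|d_m\|_2^2\ge1/n\ge1-\lambda$.

Let $y$ be a unit vector. One of the last two entries of $(d_m^Ty)_m$ has magnitude at least $1/2$. Among the first $n$ vectors, one spans a line whose angle with $y^\perp$ lies in $(0,\pi/n]$. The corresponding entry is nonzero and has magnitude at most $\pi n^{-3/2}$. So every nonzero vector of $V$ has two nonzero entries whose magnitudes are in ratio at least $n^{3/2}/(2\pi)$. Since $n\ge k/2$, this is at least $k^{3/2}/18$. ∎

**Corollary 1.** *Let $R(\lambda)$ be the supremum of $\varrho(H)$ over all matrices, of all sizes, whose leverages are at most $\lambda$. For every $\lambda_0<1$ there is a constant $C(\lambda_0)$ such that*
$$
1+\lambda\le R(\lambda)\le1+C(\lambda_0)\lambda\qquad(0<\lambda\le\lambda_0).
$$

*Proof.* The lower bound is Theorem 5. For the upper bound, use Theorem 1 when $\lambda\le1/(36\pi)$ and Theorem 2 otherwise. ∎

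## VI. Conclusions

The subspace and magnitude constraints of [1] are compatible on all meters once $\rho_U/\rho_L$ exceeds a constant that depends only on the largest leverage. In the worst case this constant is $1+\Theta(\lambda)$ for $\lambda$ bounded away from one. As $\lambda\to1$, the worst-case ratio is of order $(1-\lambda)^{-3/2}$ up to a factor logarithmic in the number of meters. The underlying rounding theorem also shows that the GCUSUM and the RGCUSUM have nearly equal run lengths at large thresholds when $\rho_L/\sigma$ is small and $\rho_U/\sigma$ is large.

Two limitations remain. First, the constants have not been optimized, and $D$ is far too large for Theorem 4 to serve as a numerical design rule. Second, we have not determined the growth of the dimension-free quantity $R(\lambda)$ as $\lambda\to1$. It lies between a multiple of $(1-\lambda)^{-3/2}$ and $e^{C/(1-\lambda)}$. Removing the logarithm from Theorem 3 would close this gap.
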